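\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sU}{\mathsf{U}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The rank cost of a misaligned chart: exact worst-case asymptotics for defects of fixed rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a field $G\circ\phi$ is sampled in a chart which misses the level sets of $\phi$, the samples have the form
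$G(\bar\Psi_j+\eta_{ij})$, where $\eta$ is the defect of the chart. Suppose that $G$ is bounded and analytic within
distance $R$ of the range of the levels $\bar\Psi_j$, and that $\eta$ has rank at most $q$ and amplitude $\eta_\infty<R$.
Tran and Truong bounded the $\varepsilon$-rank by $\binom{q+m}{m}$, where $m$ is a Chebyshev degree, of order
$\log(1/\varepsilon)/\log\rho$, and $(\rho+\rho^{-1})/2=R/\eta_\infty$. Under the same hypotheses, we prove four results.
First, for fixed $q$ and $\rho$ and as the tolerance tends to zero, the largest possible rank is asymptotic to
$\Theta_q(\rho)\binom{q+m}{m}$. The factor $\Theta_q(\rho)$ comes from an obstacle problem in the unit disk, and it is
always less than one. Second, for $q\ge2$ this factor is of order $\log\rho/\log(q\rho)$. It is at most $4\log\rho/\log q$,
and the constant $4$ is optimal. Third, for $q\ge2$ the same saving holds at a finite tolerance, up to an absolute constant
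and an explicit remainder, which is small when $m$ is large. Fourth, for defects which are uniformly analytic in the level
variable, the known bound $O(\log^3(1/\varepsilon))$ can be lowered to $O(\log^2(1/\varepsilon))$. This order is optimal
when the levels $\bar\Psi_j$ are unrestricted.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let a field $U=G\circ\phi$ be sampled along the level sets of $\phi$. Every column of the resulting matrix is constant, so
its rank is at most one. A chart built from an estimate of $\phi$ gives instead the matrix
$\widetilde U_{ij}=G(\bar\Psi_j+\eta_{ij})$, in which the \emph{defect} $\eta$ records the variation of $\phi$ along the
estimated level sets. The central estimate of H.~Tran and D.~P.~Truong~\cite[Thm.~4.2]{TT} says that, for an analytic
profile $G$ and a defect of rank $q$, the relative Frobenius $\varepsilon$-rank satisfies
\begin{equation}\label{eq:TT}
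r_\varepsilon(\widetilde U)\le\binom{q+m}{m}.
\end{equation}
Here $m$ is the degree at which a Chebyshev series converging like $\rho^{-m}$ reaches the tolerance. The parameter
$\rho>1$ increases with the ratio of the radius of analyticity $R$ to the amplitude $\eta_\infty$ of the defect.
Section~\ref{sec:setting} states the hypotheses, which we keep throughout.

The right side of~\eqref{eq:TT} is the number of monomials of degree at most $m$ in $q$ variables. For a polynomial profile
of degree $m$ it is generically the exact rank~\cite[Prop.~4.4]{TT}. An exact rank, however, also counts singular values
far below the tolerance. We therefore ask \emph{how large the $\varepsilon$-rank can actually be under the hypotheses
of~\eqref{eq:TT}}. The difficulty is that a bounded defect of rank $q$ may come from any norm on $\RR^q$. We show that the
Euclidean norm is asymptotically the worst, and that its cost is given by a problem in one complex variable.

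Sections~\ref{sec:main}--\ref{sec:level} each contain one of our four results.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \emph{The exact worst case} (Section~\ref{sec:main}). Fix $q\ge1$ and $\rho>1$. As the tolerance tends to zero, the
largest $\varepsilon$-rank is
\[
\bigl(\Theta_q(\rho)+o(1)\bigr)\binom{q+m}{m},
\]
with $\Theta_q(\rho)$ as in Definition~\ref{def:theta} (Theorem~\ref{thm:main}). The upper bound holds even for entrywise
error and for a different profile in every column. The lower bound uses a single profile and the Frobenius norm.
\item \emph{The size of the saving} (Section~\ref{sec:size}). We have $\Theta_q(\rho)<1$ for all $q$ and $\rho$, so
\eqref{eq:TT} is never asymptotically attained. For $q\ge2$,
\[
\frac{\log\rho}{7\log(q\rho)}\le\Theta_q(\rho)\le\frac{4\log\rho}{\log q},
\]
and the upper bound is asymptotically exact as $q\to\infty$ (Theorem~\ref{thm:size}). Hence, \eqref{eq:TT} is too large by
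a factor which is unbounded as $q\to\infty$, and also as $\eta_\infty\to R$ with $q\ge2$ fixed.
\item \emph{A bound at a finite tolerance} (Section~\ref{sec:finite}). For all $q\ge2$ and $m\ge1$, with an absolute
constant $C$,
\[
r_\varepsilon(\widetilde U)\le C\Bigl(\frac{\log\rho}{\log q}+\frac{q\log(\rho m)}{m\log\rho}\Bigr)\binom{q+m}{m}
\]
(Theorem~\ref{thm:finite}). This improves~\eqref{eq:TT} when both terms in the parentheses are small.
\item \emph{Level-analytic defects} (Section~\ref{sec:level}). If the defect is uniformly analytic in the level variable,
then the third power of the logarithm in~\cite[Cor.~4.6]{TT} can be replaced by the second. It cannot be lowered further
without a hypothesis on $\bar\Psi$ (Theorem~\ref{thm:level}).
\end{enumerate}

Several of our tools are borrowed. Factoring a volume into extremal leading coefficients, and passing to the limit by
subadditivity, is the method of V.~P.~Zakharyuta~\cite{Zak}; see also~\cite{WN}. Blaschke products enter the theory of
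widths in~\cite{FM}. The ridge expansion on the ball is due to P.~Petrushev~\cite{Pet}, and the Gram identity in
Lemma~\ref{lem:filter} is the one behind M\"untz's theorem. Our main addition is an average over dilations which compares
every norm with the one-variable problem, one degree at a time. A lacunary profile then shows that nothing is lost in the
comparison.

\emph{Related work.} Rank bounds by polynomial expansion appear in~\cite{UT,Bud}, and \eqref{eq:TT} is the closest earlier
result to ours. For the class of all bounded holomorphic functions on a given domain, the asymptotics of Kolmogorov widths
are governed by a capacity. In one variable this is classical (see~\cite{Wid}), so an answer in terms of potential theory
is expected for $q=1$. In several variables it is due to Zakharyuta and Nivoche; see~\cite{BN} for the history and another
proof. Those theorems fix a compact set and a domain. Our problem concerns ridge functions, and it asks for the supremum
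over all symmetric convex bodies. Y.~Li and G.~Zhang~\cite{LZ} find sharp rates for the widths of holomorphic images of
sets whose widths decay algebraically or exponentially. We assume a finite rank, and we determine the leading constant.

\emph{Scope and outline.} All results are statements about the matrix $\widetilde U$, and no chart is constructed.
Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:one} treats the one-variable problem. The four results
follow in order, Section~\ref{sec:disc} describes what remains open, and four longer arguments are deferred to
Appendix~\ref{app}.

\section{The setting}\label{sec:setting}

We begin with the hypotheses of~\cite[Thm.~4.2]{TT}. Let
\begin{equation}\label{eq:U}
\widetilde U_{ij}=G(\bar\Psi_j+\eta_{ij}),\qquad 1\le i\le N,\quad 1\le j\le M.
\end{equation}
The levels $\bar\Psi_j$ are real. The real matrix $\eta$ has rank at most $q$, and $|\eta_{ij}|\le\eta_\infty$, where
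$0<\eta_\infty<R$. The profile $G$ is real on the real axis. It is analytic with $|G|\le M_G$ on the complex
$R$-neighborhood of $[\min_j\bar\Psi_j,\max_j\bar\Psi_j]$. The $\varepsilon$-rank $r_\varepsilon(\widetilde U)$ is the least
rank of a matrix within Frobenius distance $\varepsilon\|\widetilde U\|_F$ of $\widetilde U$. Put
\begin{equation}\label{eq:param}
\begin{gathered}
\rho=\frac R{\eta_\infty}+\sqrt{\frac{R^2}{\eta_\infty^2}-1},\qquad \ell=\log\rho,\qquad
L=\log\frac{M_G\sqrt{NM}}{\varepsilon\|\widetilde U\|_F},\\
m=\max\Bigl\{0,\Bigl\lceil\frac1\ell\log\frac{4e^L}{\rho-1}\Bigr\rceil\Bigr\}.
\end{gathered}
\end{equation}
This is the $m$ of~\eqref{eq:TT}. The parameter $L$ measures the tolerance relative to $M_G$.

\begin{definition}[Worst-case rank]
We write $\mathcal R_q(\rho,L)$ for the maximum of $r_\varepsilon(\widetilde U)$ over all $N$, $M$, and all data as above
with the given $q$, $\rho$, and $L$.
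\end{definition}

By rescaling, we assume from now on that $\eta_\infty=M_G=1$. Then $R=\cosh\ell>1$, and $r_\varepsilon(\widetilde U)$ is
the least rank which achieves root-mean-square error $e^{-L}$. Let $\cG$ be the class of functions which are analytic and
bounded by one on $|t|<R$, and real on the real axis. Then
\begin{equation}\label{eq:columns}
\widetilde U_{ij}=g_j(\eta_{ij}),\qquad g_j\in\cG,
\end{equation}
with $g_j=G(\bar\Psi_j+\cdot\,)$. Our upper bounds use no other property of the profile.

The defect can be written as
\begin{equation}\label{eq:body}
\eta_{ij}=a_i\cdot b_j,\qquad a_i\in K,\quad b_j\in K^\circ,
\end{equation}
where $K\subset\RR^q$ is an origin-symmetric convex body and $K^\circ$ is its polar. Indeed, take a full-rank factorization
and let $K$ be the convex hull of the points $\pm a_i$. If the rank is less than $q$, then append zeros to the factors and
multiply $K$ by a cube.

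\emph{Notation.} The polynomials of degree at most $k$ on $\RR^q$ form the space $\cP_k$, with $\cP_{-1}=\{0\}$. There are
$\nu_k=\binom{q+k-1}{k}$ monomials of degree $k$. The Chebyshev polynomials of the two kinds are $T_k$ and $\sU_k$. On
$[-1,1]$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(dt/2)$. We put $n=\lceil L/\log R\rceil$,
so that $\rho^{-n}\le R^{-n}\le e^{-L}$ for $L>0$. Unless they are called absolute, constants may depend on $q$, $\rho$,
and $K$, but not on $L$.

We use three classical inequalities. If a function is analytic and bounded by one in the Bernstein ellipse of parameter
$\rho$, then its Chebyshev coefficients are at most $2$ in modulus, and the truncation at degree $k$ has uniform error at
most
\begin{equation}\label{eq:cheb}
2\rho^{-k}/(\rho-1)
\end{equation}
on $[-1,1]$~\cite[Thms.~8.1 and~8.2]{Tre}. This applies to every $g\in\cG$. Next, a polynomial $p$ of degree at most $k$
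satisfies, on $[-1,1]$,
\begin{equation}\label{eq:nik}
\|p\|_\infty\le(k+1)\|p\|,\qquad \|p'\|_\infty\le k^2\|p\|_\infty .
\end{equation}
The first of these follows from the Legendre expansion and the Cauchy--Schwarz inequality. The second is Markov's
inequality.

\section{A problem in one variable}\label{sec:one}

The bound~\eqref{eq:TT} uses the analyticity of $g_j$ only in an ellipse inside the disk $|t|<R$. In this section, we
measure what the rest of the disk contributes at each degree.

\subsection{The obstacle problem}

Let $\DD$ be the open unit disk. The map $x=2w/(1+w^2)$ takes $\DD$ conformally onto the plane minus the real rays
$|x|\ge1$, and
\begin{equation}\label{eq:gen}
\frac1{1-xt}=(1+w^2)\sum_{j\ge0}\sU_j(t)w^j,\qquad -1\le t\le1 .
\end{equation}
The disk $|x|\le1/R$ corresponds to the compact set
\[
E=\{w\in\DD:\ 2R|w|\le|1+w^2|\}\subset\{|w|\le1/\rho\}.
\]

\begin{definition}\label{def:theta}
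For $y>0$, let $\Lambda(y)$ be the infimum of $u(0)$ over all superharmonic functions $u\ge0$ on $\DD$ such that
$u(w)\ge1+(y/\ell)\log|w|$ on $E$. Put
\[
\Theta_q(\rho)=q(q+1)\int_0^1y^{q-1}\Lambda(y)\,dy .
\]
\end{definition}

Constant functions show that $\Lambda(y)\le\max\{1-y,0\}$, hence $\Theta_q\le1$. The constraints are affine in the pair
$(u,y)$, so $\Lambda$ is convex, and therefore continuous on $(0,\infty)$.

We also need a holomorphic version of the problem. For an integer $k\ge0$ and $L>0$, call a holomorphic function $f$ on
$\DD$ \emph{admissible} if its Taylor coefficients are real, $|f|\le1$ on $\DD$, and $|w^kf(w)|\le e^{-L}$ on $E$. Define
\[
e^{-\lambda_k(L)}=\max\{f(0):\ f\text{ is admissible}\}.
\]
The maximum exists by Montel's theorem, and $0\le\lambda_k(L)\le L$.

\begin{lemma}\label{lem:limit}
If $L\to\infty$ and $k\ell/L\to y>0$, then $\lambda_k(L)/L\to\Lambda(y)$.
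\end{lemma}

Appendix~\ref{app:limit} derives this from the Ohsawa--Takegoshi extension theorem.

\subsection{Averaging over dilations}

An admissible function gives an operator which nearly annihilates $\cG$ modulo polynomials of degree less than $k$, and
which shrinks $t^k$ only by about $e^{-\lambda_k(L)}$. The operator is an average of dilations. For that reason, it will
act on functions on any symmetric convex body. Let $Q_k$ be the orthogonal projection of $L^2(dt/2)$ onto the orthogonal
complement of the polynomials of degree less than $k$.

\begin{lemma}[Dilation average]\label{lem:filter}
For every $k\ge0$ and $L>0$, there is a real function $h$ with $\|h\|\le1$ such that the operator
$Sg(t)=\frac12\int_{-1}^1g(st)h(s)\,ds$ has the following properties:
\begin{enumerate}[label=(\roman*)]
\item $St^k=\tau t^k$, where $e^{-\lambda_k(L)}/(6\sqrt{k+1})\le\tau\le1$;
\item $\|Q_kSg\|\le e^{-L}$ for every $g\in\cG$.
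\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: an isometry.} For $j\ge k$, let $\beta_{k,j}>0$ be the product of the numbers $(j-i)/(j+i+1)$ over all
$0\le i<k$ with the parity of $j$. We claim that
\begin{equation}\label{eq:muntz}
\langle Q_kt^i,Q_kt^j\rangle=\beta_{k,i}\beta_{k,j}\langle t^i,t^j\rangle,\qquad i,j\ge k .
\end{equation}
This is clear for $k=0$. The passage from $Q_k$ to $Q_{k+1}$ removes the component along $Q_kt^k$. If $i$ and $j$ have
different parities, then both sides vanish. If both differ in parity from $k$, then neither side changes. In the remaining
case, the induction step is the identity
\[
\frac1{i+j+1}-\frac{2k+1}{(i+k+1)(j+k+1)}=\frac{i-k}{i+k+1}\cdot\frac{j-k}{j+k+1}\cdot\frac1{i+j+1}.
\]
By~\eqref{eq:muntz}, the rule $\mathcal Jt^j=Q_kt^j/\beta_{k,j}$ defines an isometry on the span of the $t^j$, $j\ge k$.

\emph{Step 2: a functional.} Let $f$ be admissible with $f(0)=e^{-\lambda_k(L)}$. Write $w^kf(w)=\sum_j\Phi_jw^j$, so that
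$\sum_j\Phi_j^2\le1$. The $\sU_j$ are orthonormal for the weight $\frac2\pi\sqrt{1-t^2}$. Hence, the functional
\[
\sigma(g)=\frac2\pi\int_{-1}^1g(t)\sum_j\Phi_j\sU_j(t)\,\sqrt{1-t^2}\,dt
\]
satisfies $|\sigma(g)|\le2\|g\|$ and $\sigma(\sU_j)=\Phi_j$. In particular, it vanishes on the polynomials of degree less
than $k$, and $\sigma(t^k)=2^{-k}f(0)$. By~\eqref{eq:gen}, $\sum_j\sigma(t^j)x^j=(1+w^2)w^kf(w)$ for $|x|<1$. Parseval's
identity on the circle $|x|=1/R$ gives
\begin{equation}\label{eq:parseval}
\sum_j\sigma(t^j)^2R^{-2j}\le4e^{-2L}.
\end{equation}

\emph{Step 3: the operator.} The functional $\frac12\sigma\circ\mathcal J$ has norm at most one. Thus, there is $h$ with
$\|h\|\le1$ and $\langle h,t^j\rangle=\sigma(t^j)/(2\beta_{k,j})$ for all $j\ge k$. We have
$St^j=\langle h,t^j\rangle t^j$ for every $j$. Comparison with the monic Chebyshev polynomial gives
$\beta_{k,k}=\|Q_kt^k\|/\|t^k\|\le2^{1-k}\sqrt{2k+1}$. Therefore, $\tau\ge f(0)/(4\sqrt{2k+1})$, which proves (i).

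Finally, if $g=\sum_j\gamma_jt^j\in\cG$, then $\sum_j\gamma_j^2R^{2j}\le1$. By Step~1 and~\eqref{eq:parseval},
\[
\|Q_kSg\|=\frac12\Bigl\|\sum_{j\ge k}\gamma_j\sigma(t^j)t^j\Bigr\|
\le\frac12\sum_j|\gamma_j|\,|\sigma(t^j)|\le e^{-L}.\qedhere
\]
\end{proof}

\section{The Euclidean defect is the worst}\label{sec:main}

By~\eqref{eq:columns} and~\eqref{eq:body}, the columns of $\widetilde U$ are samples of series in the functions
\[
\cS_K=\{a\mapsto(a\cdot b/R)^j:\ b\in K^\circ,\ j\ge0\}\subset C(K).
\]
Let $\cN_K(L)$ be the least dimension of a subspace of $C(K)$ which approximates every element of $\cS_K$ uniformly within
$e^{-L}$. We first express $\cN_K$ through one extremal problem for each monomial. We then compare each of these problems
with $\lambda_k$.

\subsection{Leading moments}

For $L\ge0$, let $\cM(L)$ be the set of real measures $\mu$ on $K$ of total variation at most one such that
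$|\mu(f)|\le e^{-L}$ for all $f\in\cS_K$. Thus, $\cM(0)$ is the unit ball. We attach to $\mu$ its Fantappi\`e series
\[
F_\mu(b)=\sum_{j\ge0}\int_K(a\cdot b)^j\,d\mu(a)=\sum_\alpha\mu_\alpha b^\alpha,\qquad
\mu_\alpha=\frac{|\alpha|!}{\alpha!}\int_Ka^\alpha\,d\mu(a).
\]
Order the multi-indices by degree, and lexicographically within each degree. Put
\[
c_\alpha(L)=\max\{\mu_\alpha:\ \mu\in\cM(L),\ \mu_\beta=0\text{ for all }\beta\prec\alpha\},\qquad
\delta_\alpha(L)=\log\frac{c_\alpha(0)}{c_\alpha(L)}.
\]
The maximum exists by weak-$*$ compactness, and it is positive because $K$ has interior points. Every competing measure
annihilates $\cP_{|\alpha|-1}$. Scaling shows that $0\le\delta_\alpha(L)\le L$. Moreover, the constraints of degree $j>n$
hold for every measure in the unit ball. Hence, $\delta_\alpha(L)=0$ for $|\alpha|>n$.

\begin{lemma}[Widths from leading moments]\label{lem:volume}
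For every symmetric convex body $K\subset\RR^q$, the following limits exist and are equal:
\[
\lim_{L\to\infty}\frac{\cN_K(L)}{L^q}=\lim_{L\to\infty}\frac{q+1}{L^{q+1}}\sum_\alpha\delta_\alpha(L).
\]
\end{lemma}

The proof, in Appendix~\ref{app:volume}, identifies the sum with $\int_0^L\cN_K(t)\,dt$ up to a lower-order term. It then
obtains the limit from a product of measures which multiplies their Fantappi\`e series.

\subsection{The comparison}

\begin{proposition}[Comparison in each degree]\label{prop:compare}
For $L\ge2$ and $|\alpha|=k\le n$,
\[
\delta_\alpha(L)\le\lambda_k(L)+C\log L .
\]
If $K$ is the Euclidean unit ball $B$, then also $\delta_\alpha(L)\ge\lambda_k(L)-C\log L$.
\end{proposition}

\begin{proof}
\emph{Step 1: an arbitrary body.} Let $\mu$ attain $c_\alpha(0)$, and take $h$, $S$, and $\tau$ from
Lemma~\ref{lem:filter}. Since $K$ is symmetric and convex, the formula
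\[
\mu'(f)=\frac12\int_{-1}^1\int_Kf(sa)\,d\mu(a)\,h(s)\,ds
\]
defines a measure on $K$ of total variation at most one. It satisfies $\mu'_\beta=0$ for $\beta\prec\alpha$, and
$\mu'_\alpha=\tau c_\alpha(0)$. Let $g(t)=(t/R)^j$ with $j\le n$, and let $b\in K^\circ$. Because $\mu$ annihilates
$\cP_{k-1}$,
\[
|\mu'(g(a\cdot b))|=|\mu((Sg)(a\cdot b))|=|\mu((Q_kSg)(a\cdot b))|\le\|Q_kSg\|_\infty\le(n+1)e^{-L}.
\]
The last step uses~\eqref{eq:nik} and Lemma~\ref{lem:filter}(ii). Thus, $\mu'/(n+1)\in\cM(L)$, and
$c_\alpha(L)\ge\tau c_\alpha(0)/(n+1)$. Lemma~\ref{lem:filter}(i) gives the first assertion.

\emph{Step 2: projection onto a line.} Now let $K=B$, let $\mu$ attain $c_\alpha(L)$, and let $|b|=1$. Put
$\Phi(w)=\sum_j\mu(\sU_j(a\cdot b))w^j$. The $j$th coefficient is at most $j+1$ in modulus, and it vanishes for $j<k$.
By~\eqref{eq:gen}, on $E$ we have
\[
|(1+w^2)\Phi(w)|=\Bigl|\sum_j\mu((a\cdot b)^j)x^j\Bigr|\le\sum_j\min\{e^{-L},R^{-j}\}\le CLe^{-L},
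\]
and $|1+w^2|\ge1-\rho^{-2}$ there. Let $\Phi^{(n)}$ be the Taylor polynomial of $\Phi$ of degree $n$. It differs from
$\Phi$ on $E$ by at most $\sum_{j>n}(j+1)\rho^{-j}\le CLe^{-L}$, and the sum of the moduli of its coefficients is at most
$(n+1)^2$. Hence, $\pm\Phi^{(n)}(w)/(CL^2w^k)$ is admissible for a suitable $C$. Its value at zero gives
\begin{equation}\label{eq:line}
2^k|\mu((a\cdot b)^k)|\le CL^2e^{-\lambda_k(L)}.
\end{equation}
By Chebyshev's theorem, the coefficient of $t^k$ in a polynomial $P$ of degree at most $k$ is at most $2^k\|P\|_\infty$ in
modulus. Therefore, $|\mu(P(a\cdot b))|\le CL^2e^{-\lambda_k(L)}\|P\|_\infty$ for all such $P$.

\emph{Step 3: from lines to the ball.} For $q\ge2$, we use Petrushev's formula~\cite{Pet}, in the normalization
of~\cite[Prop.~3.1 and Thm.~3.2]{Xu}. It says that the $L^2(B)$-orthogonal projection of $p$ onto
$\cP_k\ominus\cP_{k-1}$ is
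\[
a\mapsto\frac{2k+q}{q}\int_{|b|=1}\Bigl(\int_Bp(z)\,C_k^{q/2}(z\cdot b)\,dz\Bigr)C_k^{q/2}(a\cdot b)\,db .
\]
Both measures are normalized to have mass one, and the Gegenbauer polynomial satisfies $\|C_k^{q/2}\|_\infty=\nu_k$. A
polynomial $p\in\cP_k$ differs from its projection by an element of $\cP_{k-1}$. Thus, Step~2 gives
\[
|\mu(p)|\le L^Ce^{-\lambda_k(L)}\sup_B|p|,\qquad p\in\cP_k .
\]
For $q=1$, this is Step~2 itself. By the Hahn--Banach theorem, some measure of total variation at most
$L^Ce^{-\lambda_k(L)}$ agrees with $\mu$ on $\cP_k$. Consequently, $c_\alpha(L)\le L^Ce^{-\lambda_k(L)}c_\alpha(0)$.
\end{proof}

\subsection{The exact rank cost}

The set $\cS_B$ contains every power of a linear form, whereas the matrix~\eqref{eq:U} is built from one profile. The next
lemma shows that one profile is enough.

\begin{lemma}[A single extremal profile]\label{lem:profile}
For all sufficiently large $L$, we have $\mathcal R_q(\rho,L)\ge\cN_B(L-L^{2/3})$.
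\end{lemma}

The profile is a polynomial with about $\sqrt n$ terms, whose exponents are about $\sqrt n$ apart. Shifts of the level fill
the gaps between the exponents, and dilations separate the terms. Appendix~\ref{app:profile} shows that both operations
cost only a factor $e^{o(L)}$.

\begin{theorem}[Exact worst-case rank cost]\label{thm:main}
For every fixed $q\ge1$ and $\rho>1$,
\[
\lim_{L\to\infty}\mathcal R_q(\rho,L)\Big/\binom{q+m}{m}=\Theta_q(\rho),
\qquad\text{that is,}\qquad
\lim_{L\to\infty}\frac{\mathcal R_q(\rho,L)}{L^q}=\frac{\Theta_q(\rho)}{q!\,(\log\rho)^q}.
\]
The limits are unchanged if each column may have its own profile $g_j\in\cG$, or if the error is required to be at most
$e^{-L}$ in every entry, or both.
\end{theorem}

\begin{proof}
The two forms are equivalent because $m\sim L/\ell$. Put $\Gamma=\Theta_q(\rho)/(q!\,\ell^q)$.

\emph{Step 1: a fixed body.} We have $\nu_k\sim k^{q-1}/(q-1)!$, $0\le\lambda_k(L)\le L$, and $n\ell/L\to\ell/\log R>1$.
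Lemma~\ref{lem:limit} and dominated convergence give
\[
\frac{q+1}{L^{q+1}}\sum_{k\le n}\nu_k\lambda_k(L)\longrightarrow
\frac{q+1}{(q-1)!\,\ell^q}\int_0^1y^{q-1}\Lambda(y)\,dy=\Gamma .
\]
By Lemma~\ref{lem:volume} and Proposition~\ref{prop:compare}, $\lim\cN_K(L)/L^q\le\Gamma$ for every $K$, with equality for
$K=B$. Lemma~\ref{lem:profile} now gives $\liminf\mathcal R_q(\rho,L)/L^q\ge\Gamma$.

\emph{Step 2: uniformity in the body.} Fix $\theta>0$. The Banach--Mazur space of symmetric convex bodies in $\RR^q$ is
compact. Thus, there is a finite family $\mathcal K$ of such bodies for which every $K$ satisfies
$K'\subset K\subset e^\theta K'$ with some $K'\in\mathcal K$, after a linear change of coordinates. In~\eqref{eq:body}, we
may then write $a_i=e^\theta a_i'$ with $a_i'\in K'$, and $b_j\in(K')^\circ$. By Cauchy's estimates,
\[
g_j(\eta_{ij})=\sum_{k\ge0}\gamma_{jk}(\eta_{ij}/R)^k=\sum_{k\ge0}\gamma_{jk}e^{\theta k}(a_i'\cdot b_j/R)^k,
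\qquad|\gamma_{jk}|\le1 .
\]
The terms with $k>2n$ sum to at most $e^{-2L}/(R-1)$ in modulus. In the other terms, replace each element of $\cS_{K'}$ by
its approximation from a subspace of dimension $\cN_{K'}(L+3\theta n)$. This changes each entry by at most
$(2n+1)e^{-\theta n}e^{-L}$. For large $L$, independently of the matrix, the total entrywise error is below $e^{-L}$. The
approximating matrix has rank at most
\[
\max_{K'\in\mathcal K}\cN_{K'}(L+3\theta n)\le\bigl(\Gamma+o(1)\bigr)(1+3\theta/\log R)^qL^q .
\]
Letting $\theta\to0$ proves the upper bound in all the stated forms.
\end{proof}

\section{The binomial count is not asymptotically attained}\label{sec:size}

The constant function $u=1-y$ in Definition~\ref{def:theta} reproduces~\eqref{eq:TT}. For $y$ near one, however, the
obstacle is positive only near the two points $\pm1/\rho$. A potential with poles at these points is then much smaller at
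the origin. Accordingly, let
\[
\omega(w)=\frac{\rho^{-2}-w^2}{1-\rho^{-2}w^2}.
\]
This is a Blaschke product with $\omega(0)=e^{-2\ell}$. Write $w=e^{-(s+\mathrm iv)}$ with $s>0$. Then $w\in E$ means
$|\cosh(s+\mathrm iv)|\ge\cosh\ell$, that is,
\begin{equation}\label{eq:E}
\sin^2v\le\sinh(s-\ell)\sinh(s+\ell).
\end{equation}
Consequently, on $E\setminus\{0\}$,
\begin{equation}\label{eq:omega}
|\omega(w)|^2=\frac{\sinh^2(s-\ell)+\sin^2v}{\sinh^2(s+\ell)+\sin^2v}
\le\frac{\sinh(s-\ell)}{\sinh(s+\ell)}\le\frac{s-\ell}{s+\ell}.
\end{equation}
The first inequality is an equality whenever~\eqref{eq:E} is. The second holds because $(\sinh s)/s$ increases.

\begin{lemma}\label{lem:blaschke}
If $y=k\ell/L\in(0,1)$, then $\lambda_k(L)\le2\ell\lceil L(1-y)/\artanh y\rceil$. Consequently,
\[
\Lambda(y)\le\frac{2\ell(1-y)}{\artanh y},\qquad0<y<1 .
\]
\end{lemma}

\begin{proof}
We check that $f=\omega^d$ is admissible for $d=\lceil L(1-y)/\artanh y\rceil$. Let $w\in E\setminus\{0\}$. If
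$s\ge\ell/y$, then $|w|^k\le e^{-L}$. Otherwise, \eqref{eq:omega} gives $|\omega|^2\le(1-y)/(1+y)$. In that case,
$|f|\le e^{-(1-y)L}$, while $|w|^k\le e^{-yL}$. The bound on $\Lambda$ follows from Lemma~\ref{lem:limit}.
\end{proof}

\begin{theorem}[Size of the saving]\label{thm:size}
Let $\rho>1$.
\begin{enumerate}[label=(\roman*)]
\item For every $q\ge1$, $\bigl(\ell/\arsinh(\cosh\ell)\bigr)^q\le\Theta_q(\rho)<1$.
\item For every $q\ge2$,
\[
\frac{\log\rho}{7\log(q\rho)}\le\Theta_q(\rho)\le\min\Bigl\{1,\frac{4\log\rho}{\log q}\Bigr\}
\le\frac{5\log\rho}{\log(q\rho)}.
\]
\item For fixed $\rho$, $\Theta_q(\rho)\sim4\log\rho/\log q$ as $q\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove the upper bounds here and the lower bounds in Appendix~\ref{app:size}. By Lemma~\ref{lem:blaschke},
$\Lambda(y)<1-y$ for all $y<1$ close to one. Hence, $\Theta_q<1$.

Let $q\ge2$. The function
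\[
\chi(y)=\frac y{\artanh y}=\int_0^1(1+y)^t(1-y)^{1-t}\,dt
\]
is concave on $(0,1)$, since every integrand is. The probability density $q(q-1)y^{q-2}(1-y)$ has mean
$\bar y=(q-1)/(q+1)$. Lemma~\ref{lem:blaschke} and Jensen's inequality give
\[
\Theta_q\le\frac{2\ell}{\bar y}\int_0^1q(q-1)y^{q-2}(1-y)\chi(y)\,dy\le\frac{2\ell}{\artanh\bar y}=\frac{4\ell}{\log q}.
\]
For the last inequality in (ii), consider the cases $\log q\le4\ell$ and $\log q>4\ell$.
\end{proof}

For example, fix $q\ge2$ and let the amplitude approach the radius of analyticity, so that
$\ell\sim\sqrt{2(R/\eta_\infty-1)}$. The coefficient of $L^q$ in~\eqref{eq:TT} grows like $(R/\eta_\infty-1)^{-q/2}$. By
Theorems~\ref{thm:main} and~\ref{thm:size}, the true coefficient has the order $(R/\eta_\infty-1)^{-(q-1)/2}$.

\section{The saving at a finite tolerance}\label{sec:finite}

Theorem~\ref{thm:main} gives no rate of convergence. Applying Lemma~\ref{lem:filter} directly to the matrix gives a bound
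which is uniform in all the parameters, at the price of an absolute constant.

\begin{theorem}[A uniform bound]\label{thm:finite}
There is an absolute constant $C$ with the following property. Under the hypotheses of Section~\ref{sec:setting}, if
$q\ge2$ and $m\ge1$, then
\[
r_\varepsilon(\widetilde U)\le C\Bigl(\frac{\log\rho}{\log q}+\frac{q\log(\rho m)}{m\log\rho}\Bigr)\binom{q+m}{m}.
\]
\end{theorem}

\begin{proof}
We construct a contraction which nearly annihilates every column, but whose determinant is not very small. Such a map has
few small singular values, and the columns lie near the corresponding singular vectors. All constants in this proof are
absolute.

By~\eqref{eq:TT}, we may assume that $5q\log(\rho m)\le m\ell$. In particular, $m\ge5q$. Put $p=\lceil m/q\rceil$,
$m_1=m+2p$, and $J=m_1+1$. Then $p\le2m/q$, and
\begin{equation}\label{eq:choices}
J\le4m,\qquad\rho^p\ge m^5\ge3J,\qquad
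Z:=\binom{q+m_1}{q}\le\Bigl(\frac{m_1}m\Bigr)^q\binom{q+m}{m}\le e^4\binom{q+m}{m}.
\end{equation}
The definition of $m$ gives $e^{-J\ell}\le e^{-L}\rho^{-2p}$. By~\eqref{eq:cheb}, the Chebyshev truncation $\tilde g_j$ of
$g_j$ at degree $m_1$ has uniform error at most $\frac12e^{-L}\rho^{-2p}$.

\emph{Step 1: a triangular operator.} Give $\{1,\dots,N\}\times[-1,1]$ the uniform probability measure. In its $L^2$ space,
let $\cX_k$ consist of the functions $(i,t)\mapsto P(ta_i)$ with $P\in\cP_k$. Let $\Pi_k$ be the orthogonal projection onto
$\cX_k\ominus\cX_{k-1}$, which has dimension at most $\nu_k$.

Let $S_k$ and $\tau_k$ come from Lemma~\ref{lem:filter}, with $J\ell$ in place of $L$, and let $S_k$ act in the variable
$t$. It preserves each $\cX_j$, and it acts on $\cX_k/\cX_{k-1}$ as the scalar $\tau_k$. It does not increase uniform
norms, so its norm on $\cX_{m_1}$ is at most $J$ by~\eqref{eq:nik}. Therefore,
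\[
A=J^{-3/2}\sum_{k\le m_1}\Pi_kS_k
\]
is a contraction on $\cX_{m_1}$. It is block triangular, and its diagonal blocks are the scalars $J^{-3/2}\tau_k$. Hence,
\begin{equation}\label{eq:det}
-\log\det A\le\sum_{k\le m_1}\nu_k\bigl(\log(6J^2)+\lambda_k(J\ell)\bigr).
\end{equation}

\emph{Step 2: the columns.} Put $x_j(i,t)=\tilde g_j(t\eta_{ij})$, an element of $\cX_{m_1}$. Modulo $\cX_{k-1}$, the
function $S_kx_j$ equals $(Q_kS_k\tilde g_j)(t\eta_{ij})$. Thus, \eqref{eq:nik} and Lemma~\ref{lem:filter}(ii) give
\[
\|\Pi_kS_kx_j\|\le J\|Q_kS_k\tilde g_j\|\le J\bigl(e^{-J\ell}+\|g_j-\tilde g_j\|_\infty\bigr)
\le\tfrac32Je^{-L}\rho^{-2p}.
\]
It follows that $\|Ax_j\|\le\frac32e^{-L}\rho^{-2p}$.

Let $W$ be spanned by the right singular vectors of $A$ whose singular values are less than $\rho^{-p}$. Then $x_j$ lies
within $\frac32e^{-L}\rho^{-p}$ of $W$. Evaluation at $t=1$ multiplies this distance by at most $J$, again
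by~\eqref{eq:nik}. In view of~\eqref{eq:choices}, every column of $\widetilde U$ is therefore within root-mean-square
distance $e^{-L}$ of the image of $W$. Since $A$ is a contraction,
\begin{equation}\label{eq:rankdet}
r_\varepsilon(\widetilde U)\le\dim W\le\frac{-\log\det A}{p\ell}.
\end{equation}

\emph{Step 3: the sum.} According as $1-y\le q^{-1/2}$ or not, we have $\artanh y\ge\frac14\log q$ or
$\sqrt q\,(1-y)>1$. Since $\artanh y\ge y$, in both cases
\[
\frac1{\artanh y}\le\frac4{\log q}+\frac{\sqrt q\,(1-y)}y,\qquad0<y<1 .
\]
Put $y_k=k/J$. For $k\ge1$, we have $\nu_k/k\le\frac2{q-1}\binom{q+k-1}{q-2}$ and $(J-k)^2\le2\binom{J-k+1}2$.
Vandermonde's identity and $J\ge q$ then give
\[
\sum_{k=0}^{m_1}\nu_k(1-y_k)=\frac1J\binom{q+J}{q+1}\le\frac{2Z}q,\qquad
\sum_{k=1}^{m_1}\nu_k\frac{(1-y_k)^2}{y_k}\le\frac4{J(q-1)}\binom{q+J+1}{q+1}\le\frac{CZ}{q^2}.
\]
We apply Lemma~\ref{lem:blaschke} for $k\ge1$, and we use $\lambda_0(J\ell)\le J\ell\le Z\ell$. The result is
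\[
\sum_{k\le m_1}\nu_k\lambda_k(J\ell)\le CZ\Bigl(\ell+\frac{J\ell^2}{q\log q}\Bigr).
\]
Insert this in~\eqref{eq:det} and~\eqref{eq:rankdet}. The theorem follows from $p\ge m/q$ and~\eqref{eq:choices}.
\end{proof}

\section{Level-analytic defects cost two logarithms}\label{sec:level}

For a defect which is analytic in the level variable, \cite[Cor.~4.6]{TT} truncates $\eta$ to a polynomial and then takes
powers. The degree grows with the power, and the result is $O(L^3)$. Taking the powers before truncating saves a factor
$L$. This section is elementary, and it does not use Sections~\ref{sec:one}--\ref{sec:finite}.

\begin{theorem}[The order for level-analytic defects]\label{thm:level}
Assume the hypotheses and the normalization of Section~\ref{sec:setting}, with no restriction on $q$. Suppose that
$\eta_{ij}=\eta_i(x_j)$ with $x_j\in[-1,1]$, and that every $\eta_i$ is analytic and bounded by $M_\eta$ in the Bernstein
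ellipse of parameter $\rho_s>1$.
\begin{enumerate}[label=(\roman*)]
\item Let $m'\ge0$ be the least integer with $(\rho_s-1)\rho_s^{m'}\ge8(m+1)(1+2M_\eta)^me^L$. Then
\[
r_\varepsilon(\widetilde U)\le(m+1)(m'+1).
\]
For fixed $\rho$, $\rho_s$, and $M_\eta$, this is $O(L^2)$.
\item For every $\rho>1$, there is $c>0$ such that, for all large $L$, some such matrix has
$r_\varepsilon(\widetilde U)\ge cL^2$. In this example, the $\eta_i$ are affine with coefficients in
$[-\frac12,\frac12]$, and $|\bar\Psi_j|\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By~\eqref{eq:cheb}, $\widetilde U_{ij}$ is within $e^{-L}/2$ of $\sum_{k\le m}\kappa_{kj}T_k(\eta_i(x_j))$, where
$|\kappa_{kj}|\le2$. The three-term recurrence gives $|T_k(z)|\le(1+2|z|)^k$. Hence, $T_k\circ\eta_i$ is bounded by
$(1+2M_\eta)^m$ in the ellipse. Truncate its Chebyshev series at degree $m'$. By~\eqref{eq:cheb} with $\rho_s$, these
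truncations add at most $e^{-L}/2$ to the error of each entry. Every row of the resulting matrix lies in the span of the
vectors $(\kappa_{kj}T_l(x_j))_j$ with $k\le m$ and $l\le m'$.

(ii) Let $d\ge1$, and let $Y\subset[-1,1]^2$ be the tensor grid of the zeros of $T_{d+1}$. Index the rows by
$(a_1,a_2)\in Y$ and the columns by $(\psi,x)\in Y$. Take
\[
\bar\Psi=\psi,\qquad\eta=\frac{a_1+a_2x}2,\qquad G(z)=\frac12+\frac12\Bigl(\frac z{2R+2}\Bigr)^d .
\]
The multinomial theorem gives $\widetilde U=\frac12\mathbf 1\mathbf 1^{\mathsf T}+V\Delta W^{\mathsf T}$. The columns of
$V$ and $W$ sample $a_1^ka_2^l$ and $\psi^{d-k-l}x^l$ for $k+l\le d$, and $\Delta$ is diagonal with entries at least
$\frac12(4R+4)^{-d}$.

By discrete orthogonality, the tensor Chebyshev coefficients of a polynomial of degree at most $d$ are bounded by four
times its maximum modulus on $Y$. The moduli of the monomial coefficients of $T_k$ sum to at most $3^k$. Thus, the least
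singular values of $V$ and $W$ are at least $C^{-d}$. It follows, with a larger $C$, that $\widetilde U$ has at least
$\binom{d+2}2-1$ singular values above $C^{-d}$. Choose $d=\lfloor c'L\rfloor$ with $c'>0$ so small that
$C^{-d}>(d+1)^2e^{-L}$ for large $L$. Then $r_\varepsilon(\widetilde U)\ge\binom{d+2}2-1$. A small perturbation makes the
$x_j$ distinct and preserves the strict inequalities.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Where the count was nearly right}
For fixed $q$, Theorem~\ref{thm:size}(i) shows that $\Theta_q(\rho)\to1$ as $\rho\to\infty$. Thus, for a small defect of
small rank, no bound which depends only on $q$, $\rho$, and $L$ can be asymptotically much better than~\eqref{eq:TT}. Large
savings in that range must come from further information about the defect or the profile. The second bound
of~\cite[Thm.~4.2]{TT} uses such information, since it is computed from the singular values of the matrices $T_k(\eta)$,
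and it may be smaller than ours for a particular matrix.

\paragraph{Open problems}
(i) \emph{Growing rank.} Theorem~\ref{thm:main} keeps $q$ fixed, and Theorem~\ref{thm:finite} gives no gain when $q$ is
comparable to $m$ or larger. We have not determined the worst case in that range.

(ii) \emph{Equality.} The Euclidean ball maximizes $\lim\cN_K(L)/L^q$. Our argument does not decide whether ellipsoids are
the only maximizers.

\paragraph{Limitations}
The profiles and the matrices in the lower bounds depend on the tolerance. Hence, these bounds concern the class of
Section~\ref{sec:setting}, and not a fixed profile such as a Gaussian. The levels $\bar\Psi_j$ are arbitrary, as
in~\cite[Thm.~4.2]{TT}, and in Theorem~\ref{thm:level}(ii) they depend irregularly on $x_j$. On the other hand, the
examples do not exploit the normalization. For large $L$, their entries lie in $[\frac14,1]$, so that
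$L=\log(1/\varepsilon)+O(1)$.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

\emph{Step 1: the lower bound.} If $f$ is admissible and $f(0)>0$, then $-L^{-1}\log|f|$ is a competitor for
$\Lambda(k\ell/L)$. Hence, $\lambda_k(L)/L\ge\Lambda(k\ell/L)$, which tends to $\Lambda(y)$.

\emph{Step 2: a holomorphic function.} Fix $0<y'<y$, $\theta>0$, and a competitor $u$ for $\Lambda(y')$ with
$u(0)<\infty$. We use the following case of the Ohsawa--Takegoshi theorem~\cite{OT}. If $\varphi$ is subharmonic on $\DD$
and $\varphi(0)>-\infty$, then there is a holomorphic $F$ with $F(0)=1$ and
$\int_\DD|F|^2e^{-\varphi}\,dA\le C_0e^{-\varphi(0)}$, where $C_0$ is absolute. Taking $\varphi=-2Lu$ and rescaling, we
obtain $f$ with
\[
f(0)=e^{-Lu(0)},\qquad\int_\DD|f|^2e^{2Lu}\,dA\le C_0 .
\]
The function $u_0(w)=\max\{0,1+(y'/\ell)\log|w|\}$ is continuous, and $u\ge u_0$ on $E$. Since $u$ is lower semicontinuous
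and $E$ is compact, there is a radius $r\in(0,1-1/\rho)$ such that $u\ge u_0(w)-\theta$ on the disk of radius $r$ about any
$w\in E$. The submean inequality on that disk gives $|f(w)|\le C_1e^{-L(u_0(w)-\theta)}$, with $C_1$ independent of $L$.
For large $L$, we have $k\ge y'L/\ell$, and therefore $|w^kf|\le C_1e^{(\theta-1)L}$ on $E$.

\emph{Step 3: admissibility.} Since $u\ge0$, we have $\int_\DD|f|^2dA\le C_0$. Thus, the $j$th Taylor coefficient of $f$ is
$O(\sqrt{j+1})$. The Taylor polynomial of degree $n$ is then $O(L^{3/2})$ on $\DD$, and it differs from $f$ by
$O(L^{1/2}e^{-L})$ on $E$. Replace its coefficients by their real parts. This preserves the bounds, because $E$ is
symmetric under conjugation. After division by $e^{2\theta L}$, the polynomial is admissible for large $L$. Hence,
$\limsup\lambda_k(L)/L\le u(0)+2\theta$. Now let $\theta\to0$, take the infimum over $u$, and let $y'\to y$. \qed

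\subsection{Proof of Lemma~\ref{lem:volume}}\label{app:volume}

\emph{Step 1: a determinant.} Let $D=\dim\cP_n=O(L^q)$. On the dual space $\cP_n^*$, let $\|\cdot\|_0$ be the norm dual to
the uniform norm on $K$. Put $\|\mu\|_1=\sup\{|\mu(f)|:f\in\cS_K\cap\cP_n\}$. This is a norm, since powers of linear forms
span $\cP_n$, and $\|\mu\|_1\le\|\mu\|_0$. By the Hahn--Banach theorem, the restriction of $\cM(L)$ to $\cP_n$ is the unit
ball of $\max\{\|\cdot\|_0,e^L\|\cdot\|_1\}$. John's theorem provides Euclidean norms with
\[
\|\cdot\|_0\le|\cdot|_0\le\sqrt D\,\|\cdot\|_0,\qquad|\cdot|_1\le\|\cdot\|_1\le\sqrt D\,|\cdot|_1 .
\]
Let $s_1,\dots,s_D\in(0,1]$ be the singular values of the identity from $|\cdot|_0$ to $|\cdot|_1$, and let $H(t)$ be the
number of them which exceed $e^{-t}$.

Consider a Euclidean norm with Gram matrix $A$ in the coordinates $\mu_\alpha$. For each $|\alpha|\le n$, maximize
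$\mu_\alpha$ over its unit ball, subject to $\mu_\beta=0$ for $\beta\prec\alpha$. Gram--Schmidt orthogonalization in
decreasing order shows that the product of these maxima is $(\det A)^{-1/2}$. We apply this to $|\cdot|_0$ and to
$(|\cdot|_0^2+e^{2L}|\cdot|_1^2)^{1/2}$. The maxima agree with $c_\alpha(0)$ and $c_\alpha(L)$, respectively, up to a
factor $\sqrt{2D}$. Therefore,
\begin{equation}\label{eq:vol1}
\sum_\alpha\delta_\alpha(L)=\frac12\sum_i\log(1+e^{2L}s_i^2)+O(D\log D)=\int_0^LH(t)\,dt+O(D\log D).
\end{equation}

\emph{Step 2: singular values and widths.} Let $\log D\le t\le L$. On a subspace of $\cP_n^*$ of codimension $H(t)$, we
have $\|\mu\|_1\le De^{-t}\|\mu\|_0$. By duality, its annihilator in $\cP_n$ approximates $\cS_K\cap\cP_n$ within
$De^{-t}$. The other elements of $\cS_K$ have norm at most $e^{-L}$. Thus, $\cN_K(t-\log D)\le H(t)$.

Conversely, take a subspace which attains $\cN_K(t)$. Apply to it a projection of $C(K)$ onto $\cP_n$ of norm at most $D$,
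which exists by Auerbach's lemma. The image approximates $\cS_K\cap\cP_n$ within $De^{-t}$. On its annihilator, we
therefore have $|\mu|_1\le De^{-t}|\mu|_0$. Thus, $H(t-\log D)\le\cN_K(t)$. Both counting functions are at most $D$ on
$[0,L]$, so~\eqref{eq:vol1} becomes
\begin{equation}\label{eq:vol2}
\sum_\alpha\delta_\alpha(L)=\int_0^L\cN_K(t)\,dt+O(L^q\log L).
\end{equation}

\emph{Step 3: a product of measures.} Let $\mu^{(i)}\in\cM(L_i)$ for $1\le i\le p$. Form the product of these measures with
the uniform probability measure on the simplex $\{t_i\ge0,\ \sum t_i=1\}$. Let $\mu$ be its image under the map to
$\sum_it_ia^{(i)}\in K$. Dirichlet's integral gives
\[
\mu((a\cdot b)^j)=\binom{j+p-1}{j}^{-1}\sum_{j_1+\dots+j_p=j}\ \prod_{i=1}^p\mu^{(i)}((a\cdot b)^{j_i}).
\]
The sum has $\binom{j+p-1}j$ terms, so $\mu\in\cM(\sum_iL_i)$. Moreover, in each degree $j$, the series $F_\mu$ equals
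$\prod_iF_{\mu^{(i)}}$ divided by this binomial coefficient. The order $\prec$ is compatible with addition. Hence, for
$\alpha=\sum_i\alpha^{(i)}$,
\begin{equation}\label{eq:super}
c_\alpha\Bigl(\sum_iL_i\Bigr)\ge\binom{|\alpha|+p-1}{p-1}^{-1}\prod_{i=1}^pc_{\alpha^{(i)}}(L_i).
\end{equation}
Splitting $\alpha$ into unit vectors gives $c_\alpha(0)\ge C^{-|\alpha|}$. Also, $c_\alpha(0)\le C^{|\alpha|}$, because
$K$ is bounded. Since $0\le\delta_\alpha(L)\le L$, we obtain
\begin{equation}\label{eq:linear}
|\log c_\alpha(L)|\le C|\alpha|+L .
\end{equation}

\emph{Step 4: the limit.} Fix $z\in[0,\infty)^q$ and $\iota\in\{0,1\}$. Put
$\varphi(L)=-\log c_{\lfloor Lz\rfloor}(\iota L)$, with the integer part taken in each coordinate. Fix $L_0>0$, and let
$p=\lfloor L/L_0\rfloor$. Then $\lfloor Lz\rfloor=p\lfloor L_0z\rfloor+\alpha'$, where $\alpha'\ge0$ and
$|\alpha'|\le L_0|z|_1+pq$. Apply~\eqref{eq:super} with $p+1$ factors, and use~\eqref{eq:linear} for the last one. As
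$\binom{k+p}p\le(e(1+k/p))^p$, this gives
\[
\limsup_{L\to\infty}\frac{\varphi(L)}L\le\frac{\varphi(L_0)+Cq+1+\log(1+L_0|z|_1)}{L_0}.
\]
Taking the lower limit as $L_0\to\infty$ shows that $\varphi(L)/L$ converges. The limit is finite by~\eqref{eq:linear}.

Consequently, $\delta_{\lfloor Lz\rfloor}(L)/L$ converges for every $z$. For $L\ge1$, it lies in $[0,1]$ and vanishes
outside a fixed bounded set. Its integral in $z$ is $L^{-q-1}\sum_\alpha\delta_\alpha(L)$, which therefore has a limit
$\kappa$. By~\eqref{eq:vol2}, $L^{-q-1}\int_0^L\cN_K(t)\,dt\to\kappa$. Finally, $\cN_K$ is nondecreasing, so $\cN_K(L)$
lies between the means of $\cN_K$ over $[(1-\theta)L,L]$ and over $[L,(1+\theta)L]$. Letting $L\to\infty$ and then
$\theta\to0$ gives $\cN_K(L)/L^q\to(q+1)\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

\emph{Step 1: the matrix.} Put $d=\lceil\sqrt{n+1}\,\rceil$, $I=[-R/d^2,R/d^2]$, and
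\[
G(z)=\frac12+\frac1{2ed}\sum_{l=1}^d\Bigl(\frac zR\Bigr)^{ld}.
\]
On the $R$-neighborhood of $I$, we have $|z/R|\le1+d^{-2}$, so $|G|\le1$. The function $G(\psi+a\cdot b)$ is a polynomial
of degree at most $d^2$ in $a\in B$, and also in $(\psi,b)\in I\times B$.

For each of these two polynomial spaces, choose points which maximize the modulus of the Vandermonde determinant. Call them
$a_1,\dots,a_N\in B$ and $(\bar\Psi_1,b_1),\dots,(\bar\Psi_M,b_M)\in I\times B$. By Cramer's rule, the associated Lagrange
polynomials are bounded by one on these sets. Moreover, $NM\le L^C$. The matrix
$\widetilde U_{ij}=G(\bar\Psi_j+a_i\cdot b_j)$ satisfies the hypotheses of Section~\ref{sec:setting}.

Suppose that a matrix of rank $r$ approximates $\widetilde U$ with root-mean-square error at most $e^{-L}$. Interpolate it
in both sets of variables. This yields a subspace $W\subset C(B)$ of dimension at most $r$ which approximates every
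function $a\mapsto G(\psi+a\cdot b)$, $(\psi,b)\in I\times B$, within $NMe^{-L}$.

\emph{Step 2: shifts.} Let $\mu$ be a measure on $B$ of total variation at most one which annihilates $W$. Fix $b\in B$,
and put $z_k=\mu((a\cdot b/R)^k)$. The polynomial
\[
P(v,s)=2ed\;\mu\bigl(G(Rv+s\,a\cdot b)\bigr)
\]
has degree at most $d^2$. It is bounded by $\zeta=2edNMe^{-L}$ for $|v|\le d^{-2}$ and $|s|\le1$. For $1\le p\le d$, its
coefficient of $v^p$ is
\[
P_p(s)=\sum_{l=1}^d\binom{ld}p\,z_{ld-p}\,s^{ld-p}.
\]
By Markov's inequality, each derivative in $v$ costs at most a factor $d^6$. Hence, $|P_p|\le d^{6d}\zeta$ on $[-1,1]$.

\emph{Step 3: dilations.} Fix $l$, and apply to $P_p$ the $d-1$ operators $s\,\partial_s-(l'd-p)$ with $l'\ne l$. By
Markov's inequality, each increases the uniform norm by at most a factor $2d^4$. Together they remove all terms but the
$l$th, which they multiply by a nonzero integer. Evaluating at $s=1$ gives
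\[
|z_{ld-p}|\le(2d^{10})^d\zeta=\exp\bigl(-L+O(\sqrt L\log L)\bigr).
\]
The indices $ld-p$ run through $0,\dots,d^2-1$. For $k\ge d^2>n$, we have $|z_k|\le e^{-L}$ in any case. Thus, for large
$L$, $|\mu(f)|\le\exp(-L+L^{2/3})$ for all $f\in\cS_B$. By duality, $W$ approximates $\cS_B$ with this accuracy. Therefore,
$r\ge\cN_B(L-L^{2/3})$. \qed

\subsection{The lower bounds of Theorem~\ref{thm:size}}\label{app:size}

Let $u$ be a competitor for $\Lambda(y)$, where $0<y<1$.

\emph{Step 1: a circle in $E$.} Put $\ell'=\arsinh(\cosh\ell)$. Since $|\cosh(s+\mathrm iv)|\ge\sinh s$, the circle
$|w|=e^{-\ell'}$ lies in $E$. The mean value inequality gives $u(0)\ge\max\{0,1-y\ell'/\ell\}$. Integrating yields
$\Theta_q\ge(\ell/\ell')^q$, which completes (i).

\emph{Step 2: an arc in $E$.} Put $z_0=\omega(0)=e^{-2\ell}$, and fix $0<\theta\le\frac12$. The function
$\frac12(u(w)+u(-w))$ is a superharmonic function of $w^2$. Hence, it equals $\tilde u(\omega(w))$ for a superharmonic
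$\tilde u\ge0$ on $\DD$, and $\tilde u(z_0)=u(0)$.

Consider the arc on which~\eqref{eq:E} is an equality and $0\le v\le\pi/2$. Along it,
$|\omega|^2=\sinh(s-\ell)/\sinh(s+\ell)$ increases strictly from zero. At its end, $w^2<0$, and so $|\omega|>z_0$. Thus,
the image of the arc under $\omega$ contains a curve $\gamma(r)$, $0\le r\le\theta z_0$, with $|\gamma(r)|=r$. At
$s=(1+4\theta^2)\ell$,
\[
\frac{\sinh(s-\ell)}{\sinh(s+\ell)}\ge\frac{4\theta^2\ell}{\sinh3\ell}\ge\theta^2e^{-3\ell}\ge(\theta z_0)^2 .
\]
Therefore, $s\le(1+4\theta^2)\ell$ on the preimage of $\gamma$, and $\tilde u\ge1-y-4\theta^2$ on $\gamma$.

\emph{Step 3: a Green potential.} We compare with a radial segment, as in Beurling's projection theorem. Put
\[
V(z)=\frac1{\theta z_0}\int_0^{\theta z_0}\log\Bigl|\frac{1-\overline{\gamma(r)}z}{z-\gamma(r)}\Bigr|\,dr .
\]
This function is harmonic on $\DD\setminus\gamma$, and it tends to zero at the unit circle. We use the elementary
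inequalities
\[
\bigl||z|-r\bigr|\le\Bigl|\frac{z-\gamma(r)}{1-\overline{\gamma(r)}z}\Bigr|\le\frac{|z|+r}{1+r|z|}.
\]
The first gives $V\le\log(2e/(\theta z_0))=2\ell+\log(2e/\theta)$ on $\DD$. The second, with the concavity of the
logarithm, gives
\[
V(z_0)\ge\log\frac{1+\theta z_0^2}{z_0(1+\theta)}\ge2\ell\,\frac{1-\theta}{1+\theta}.
\]
If $1-y-4\theta^2>0$, then the minimum principle on $\DD\setminus\gamma$ shows that
$\tilde u\ge(1-y-4\theta^2)V/\sup V$. Otherwise, this inequality is trivial. In both cases,
\[
\Lambda(y)\ge(1-y-4\theta^2)\,\frac{1-\theta}{1+\theta}\cdot\frac{2\ell}{2\ell+\log(2e/\theta)}.
\]

\emph{Step 4: the choice of $\theta$.} Integrating against $q(q+1)y^{q-1}$ gives
\[
\Theta_q(\rho)\ge\bigl(1-4(q+1)\theta^2\bigr)\frac{1-\theta}{1+\theta}\cdot\frac{2\ell}{2\ell+\log(2e/\theta)}.
\]
For (ii), take $\theta=1/(4\sqrt q)$. Since $q\ge2$, the first two factors are at least $\frac58$ and $\frac35$, and
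$\log(2e/\theta)\le5\log q$. Hence, $\Theta_q\ge\frac3{20}\,\ell/(\ell+\log q)$, and $\frac3{20}>\frac17$. For (iii), take
$\theta=1/(\sqrt q\log q)$. As $q\to\infty$, this gives $\Theta_q\ge(4-o(1))\,\ell/\log q$. \qed

\end{document}
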